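\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The uniform law on a box under local differential privacy:\\
sharp rates for every number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

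\begin{document}
\maketitle

\begin{abstract}
\noindent
Amorino and Gloter showed that $\alpha$-local differential privacy ($\alpha$-LDP) makes the uniform model on $[0,\theta]$ regular at almost every $\theta$, and they built an efficient extremal mechanism around a preliminary estimate. We determine how much of this picture remains for the uniform law on $\prod_{j\le d}[0,\theta_j]$, with $\theta\in[1,2]^d$. For $n$ individuals, $\alpha\le1$ and $R$ rounds of interaction, the minimax squared error per coordinate is
\[
\min\Big\{1,\ \frac1{n\alpha^2}+\Big(\frac d{n\alpha^2}\Big)^{2-2^{1-R}}\Big\},
\]
up to constants independent of $n,d,\alpha$ and $R$. The lower bound allows individuals to be questioned repeatedly. Thus non-interactive mechanisms can lose a factor $d$. In the range $2d\le n\alpha^2\le d^2$, the non-regular rate $1/n$ survives privacy, and $\log_2\log_2(n\alpha^2/d)+O(1)$ rounds are necessary and sufficient to reach it. For fixed $d$, any $\alpha>0$ and at least two rounds, we also characterize the exact asymptotic constant. It stays bounded as $d\to\infty$, and its explicit limit changes form at $\alpha=\log3$.
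\end{abstract}

\noindent\textit{MSC2020 subject classifications: Primary 62C20, 68P27; secondary 62F12}

\tableofcontents

\section{Introduction}

When sensitive data are collected on a large scale, the individuals concerned may be unwilling to trust the collector. The local version of differential privacy \cite{DMNS,KLNRS} responds by having each individual randomize their own record, with a parameter $\alpha$ limiting what the public message reveals. The statistician chooses both the randomization and the estimator, and may do so in several rounds, using earlier messages to design later questions.

The minimax theory of this problem was developed in \cite{DJW,RS}. For regular parametric models, \cite{DRu} identified the role of the $L^1$ norm of the score. For a scalar parameter, \cite{Ste} proved that the optimal asymptotic variance is the inverse of the largest Fisher information of an $\alpha$-LDP mechanism, and that two rounds attain it. Amorino and Gloter \cite{AG} extended the extremal mechanisms of \cite{KOV} to continuous data and found the equivalent of this information as $\alpha\to0$. They also studied a non-regular example, the uniform law on $[0,\theta]$. Here privacy slows the rate from $1/n$ to $1/\sqrt n$, as was known from \cite{RS}. They proved that the public model is regular at almost every $\theta$, with information at most $(e^\alpha-1)^2/\theta^2$. A binary mechanism whose threshold is a preliminary estimate just below $\theta$ approaches this bound for small $\alpha$.

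The analysis of \cite{AG} is restricted to non-interactive mechanisms, takes the preliminary estimate as given, and leaves open the extension of its explicit results to vector parameters. We show that, for their uniform example, these points are closely linked. In high dimension, the number of times the preliminary estimate may be updated determines the rate.

Interaction is known to help in other problems, including some learning tasks \cite{KLNRS}, nonlinear functionals \cite{BRS,Iss}, and sparse or block-sparse means \cite{ACST22}. These results compare non-interactive with interactive protocols. For hypothesis selection, \cite{Gopi} give private algorithms for each number of rounds, with nearly matching round-dependent lower bounds in a model of pairwise comparisons. In contrast, for Gaussian or Bernoulli product laws without sparsity and $\alpha\le1$, the squared error per coordinate is of order $d/(n\alpha^2)$ whether or not interaction is allowed \cite{DRo,ACST23}. We know of no earlier parametric model in which the rate improves with every round and has been determined, up to universal constants, over all locally private protocols.

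\subsection{Our contribution}

We consider the uniform law on $\prod_{j\le d}[0,\theta_j]$ with $\theta\in[1,2]^d$, and write $N=n\alpha^2$. Our main result, Theorem~\ref{thm:rate}, states that for $\alpha\le1$ and $N\ge d$ the optimal squared error per coordinate after $1,2,3,\dots$ rounds is of order
\[
\frac dN,\qquad \frac1N+\Big(\frac dN\Big)^{3/2},\qquad
\frac1N+\Big(\frac dN\Big)^{7/4},\qquad\dots,\qquad
\frac1N+\Big(\frac dN\Big)^{2}.
\]
This limits the one-dimensional picture in three ways. First, restricting to non-interactive mechanisms costs a factor $d$ when $N\ge d^2$. Second, a single preliminary estimate does not give the optimal rate when $d\ll N\ll d^3$. Third, the optimal rate becomes the regular one only when $N$ reaches $d^2$. For $d\le N\le d^2$, the best error is of order $d/N$, which is the non-regular rate of a non-private sample of size $N/d$.

The main difficulty is the lower bound for a given number of rounds. After one round the posterior law of $\theta$ is no longer a product, and later mechanisms may exploit its dependence. We therefore follow the effect on the transcript of moving one coordinate at a time. An energy inequality (Lemma~\ref{lem:energy}) bounds the total sensitivity of a mechanism to such moves, provided that they shrink the box. An exponential prior lets us use only moves of this kind, and leads to a recursion over the rounds (Proposition~\ref{prop:round}). The matching upper bound uses extremal mechanisms: each individual reports, by randomized response, whether their record lies in a random box.

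We then return to efficiency, for fixed $d$ and any $\alpha>0$. Theorem~\ref{thm:const} characterizes the limit of $n$ times the risk when at least two rounds are allowed. For $d=1$, it shows that the limiting variance of the estimator of \cite{AG}, as its threshold increases to $\theta$, is optimal for every $\alpha$. As $d\to\infty$, the constant converges to an explicit limit, which is four times the one-dimensional constant in the high-privacy regime.

\medskip
Section~\ref{s:form} defines the model and the protocols. Section~\ref{s:rate} presents the rates and Section~\ref{s:eff} the constants. Appendix~\ref{s:proofs} contains the proofs of the main results, and Appendix~\ref{s:tech} those of two technical results.

\section{Problem formulation}\label{s:form}

Let $\Theta=[1,2]^d$ and $\cX=[0,2]^d$. The private data $X^1,\dots,X^n$ are independent with law $P_\theta$, uniform on $\prod_j[0,\theta_j]$. A generic record is denoted by $X=(X_1,\dots,X_d)$. Throughout,
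\[
\lambda=e^\alpha-1,\qquad N=n\alpha^2,\qquad \rho=d/N .
\]
Note that $\lambda\le2\alpha$ for $\alpha\le1$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\begin{df}\label{df:protocol}
A \emph{protocol with $R$ rounds} starts from a public seed $T_0$, independent of the data. In round $k$, given the data and the transcript $T_{k-1}$, the individuals independently release messages $Z_{1k},\dots,Z_{nk}$, which are appended to $T_{k-1}$ to form $T_k$. The message $Z_{ik}$ has a positive, jointly measurable density $q_{ik}(z\mid X^i,T_{k-1})$ with respect to a probability kernel $\vartheta_{ik}(dz\mid T_{k-1})$. Set
\[
w_{ik}(x)=\prod_{l=1}^k q_{il}(Z_{il}\mid x,T_{l-1}),\qquad w_{i0}=1 .
\]
The protocol is \emph{$\alpha$-LDP} if $w_{ik}(x)\le e^\alpha w_{ik}(x')$ for all $i,k,x,x'$ and all transcripts.
\end{df}

An individual who stays silent in round $k$ has $q_{ik}=1$. For one who speaks only once, the condition is the usual $\alpha$-LDP constraint on densities; see \cite[Appendix C]{AG} for measurable versions. Thus $R=1$ gives the non-interactive mechanisms with public randomness, and sequentially interactive mechanisms are protocols with $n$ rounds. Definition~\ref{df:protocol} also allows full interaction \cite{JMNR}: for discrete transcripts, it says exactly that the transcript is $\alpha$-differentially private in each record.

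We study the minimax risk
\[
\cM_R=\cM_R(n,d,\alpha)=\inf\ \sup_{\theta\in\Theta}\ \frac1d\sum_{j=1}^d
\E_\theta\Big(\frac{\widehat\theta_j}{\theta_j}-1\Big)^2,
\qquad \cM_\infty=\inf_R\cM_R,
\]
where the first infimum runs over $\alpha$-LDP protocols with $R$ rounds and estimators $\widehat\theta(T_R)$. Using the absolute error instead changes the risk by a factor at most $4$.

We will use the standard product form of the likelihood. If the records are independent with arbitrary laws $P^1,\dots,P^n$, then $T_k$ has density
\begin{equation}\label{eq:product}
\prod_{i=1}^n\int_\cX w_{ik}\,dP^i
\end{equation}
with respect to the law obtained by drawing all messages from the kernels $\vartheta_{il}$. As in \cite{AG}, let
\[
\cC=\{r:\cX\to\mathbb R\text{ measurable}\mid 1\le r\le e^\alpha\text{ a.e.}\}.
\]
The function $r_{ik}=w_{ik}/\operatorname{ess\,inf}w_{ik}$ belongs to $\cC$. Writing $u_r(\theta)=\E_\theta r(X)\in[1,e^\alpha]$, the likelihood of $T_k$ is proportional to $\prod_i u_{r_{ik}}(\theta)$.

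\section{Main results: Rates of convergence}\label{s:rate}

In this section $\alpha\le1$.

\begin{thm}\label{thm:rate}
There are universal constants $c,C>0$ such that, for all $n,d\ge1$, $\alpha\in(0,1]$ and $R\in\{1,2,\dots,\infty\}$,
\[
c\,\Psi_R\le\cM_R(n,d,\alpha)\le C\,\Psi_R,\qquad
\Psi_R=\min\Big\{1,\ \frac1{n\alpha^2}+\Big(\frac d{n\alpha^2}\Big)^{2-2^{1-R}}\Big\}.
\]
The upper bound is attained by a protocol in which each individual speaks at most once, through an extremal mechanism with a single data-dependent bit.
\end{thm}

The theorem is proved in Section~\ref{ss:proof1}. Comparing the terms of $\Psi_R$ gives the following consequences.

\begin{cor}\label{cor:rounds}
Let $\alpha\le1$.
\begin{enumerate}
\item If $N\ge d^2$, then $\cM_1\asymp d\,\cM_\infty$.
\item If $2d\le N\le d^2$, then $\cM_\infty\asymp(d/N)^2$ and $\cM_R/\cM_\infty\asymp(N/d)^{2^{1-R}}$. This ratio is bounded if and only if $R\ge\log_2\log_2(N/d)-O(1)$.
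\item Fix $\gamma>2$ and $2\le R<\infty$, and let $d\to\infty$ with $N\asymp d^\gamma$. Then $\cM_R/\cM_\infty$ is bounded if and only if $\gamma\ge2+1/(2^{R-1}-1)$.
\end{enumerate}
\end{cor}

\begin{rem}
The exponents have a simple heuristic explanation. If each $\theta_j$ is known to within $\delta$, only about $d\delta$ coordinates of a record fall near the boundary. Their indicators form a sparse vector, whose mean can be estimated privately with error $\sqrt{(1+d\delta)/N}$ per coordinate. Iterating this map from $\delta=1$ produces $\Psi_R^{1/2}$. Similar recursions occur in batched bandits \cite{PRCS} and in \cite{Gopi}.
\end{rem}

\subsection{An energy inequality}

We write $\theta^{j\to t}$ for the vector $\theta$ with its $j$-th coordinate replaced by $t$.

\begin{lem}\label{lem:energy}
Let $r\in\cC$ and $\theta\in\Theta$. The functions $f_j(t)=u_r(\theta^{j\to t})$ are $\lambda$-Lipschitz on $[1,2]$, and
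\[
\sum_{j=1}^d\int_1^{\theta_j}f_j'(t)^2\,dt\le2\lambda^2 .
\]
\end{lem}

\begin{proof}
Let $g_j(x)=\E_\theta r(X^{j\to x})$, which lies in $[1,e^\alpha]$ for almost every $x$. Then $f_j(t)=t^{-1}\int_0^tg_j$, so $f_j'(t)=(g_j(t)-f_j(t))/t$ almost everywhere. This gives the Lipschitz bound.

Put $\varphi_j=g_j-u_r(\theta)$ and let $\|\varphi_j\|$ be its norm in $L^2[0,\theta_j]$. The variables $\varphi_j(X_j)$ are the projections of $r(X)-u_r(\theta)$ on mutually orthogonal subspaces of $L^2(P_\theta)$. By Bessel's inequality and $\theta_j\le2$,
\[
\sum_j\|\varphi_j\|^2\le2\Var_\theta r(X)\le\lambda^2/2 .
\]
For $1\le t\le\theta_j$ we have $|f_j'(t)|\le|\varphi_j(t)|+t^{-1}|\int_0^t\varphi_j|\le|\varphi_j(t)|+\|\varphi_j\|$. Hence the norm of $f_j'$ in $L^2[1,\theta_j]$ is at most $2\|\varphi_j\|$.
\end{proof}

\begin{rem}\label{rem:onesided}
The integrals cannot be extended above $\theta_j$. If $\theta=(1,\dots,1)$ and $r=1+\lambda\one_{\cX\setminus[0,1]^d}$, then $\sum_j\int_1^2f_j'^2=7d\lambda^2/24$. A mechanism designed from data with parameter $\theta$ is therefore controlled only at parameters below $\theta$.
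\end{rem}

\subsection{Lower bounds}

In view of Remark~\ref{rem:onesided}, we need a prior that tolerates upward moves. We set $\theta_j=2-e^{-y_j}$ with $y\in[0,\infty)^d$, and let $Y$ have independent standard exponential coordinates. If $e_j$ is the $j$-th basis vector, then for $G\ge0$ and $h\ge0$,
\begin{equation}\label{eq:shift}
\E\,G(Y+he_j)=e^h\,\E\big[G(Y)\one_{\{Y_j\ge h\}}\big].
\end{equation}
Write $v_r(y)=u_r(\theta)$. Since $0<d\theta_j/dy_j\le1$, Lemma~\ref{lem:energy} gives, for all $r\in\cC$ and all $y$,
\begin{equation}\label{eq:energy}
|\partial_jv_r|\le\lambda,\qquad
\sum_{j=1}^d\int_0^{y_j}\big(\partial_jv_r(y^{j\to s})\big)^2ds\le2\lambda^2 .
\end{equation}
Fix an $\alpha$-LDP protocol with $R$ rounds. Let $\tP^k_y$ be the law of $T_k$ under the parameter $y$, and define
\[
D_k(h)=\frac1d\sum_{j=1}^d\E\,\TV\big(\tP^k_Y,\tP^k_{Y+he_j}\big),\qquad
\overline D_k(\delta)=\sup_{0\le h\le\delta}D_k(h).
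\]
The next lemma is a version of Assouad's argument.

\begin{lem}\label{lem:assouad}
If $D_R(h)\le1/4$ for some $h\in(0,1]$, then every estimator based on the protocol has maximal risk at least $h^2/2000$.
\end{lem}

\begin{proof}
Let $m_j(y)=\E_y(\widehat\theta_j-\theta_j)^2$. When $y_j\le\log2$, the values of $\theta_j$ at $y$ and $y+he_j$ differ by $e^{-y_j}(1-e^{-h})\ge h/4$, so that
\[
m_j(y)+m_j(y+he_j)\ge\frac{h^2}{32}\Big(1-\TV\big(\tP^R_y,\tP^R_{y+he_j}\big)\Big).
\]
The event $\{Y_j\le\log2\}$ has probability $1/2$. Averaging and using \eqref{eq:shift}, we get $(1+e)\,d^{-1}\sum_j\E\,m_j(Y)\ge h^2/128$. Passing to the relative error loses a factor at most $4$.
\end{proof}

We give two bounds on $D_k$. The first ignores the number of rounds. Its proof follows the orthogonality method of \cite{BCO,ACST23}.

\begin{prop}\label{prop:global}
For $0<h\le1$, we have $D_R(h)\le6\min\{\sqrt{h/\rho},\,h\sqrt N\}$.
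\end{prop}

The second is the core of the paper. It removes one round at the price of a coarser scale, in the spirit of round elimination in communication complexity \cite{MNSW}.

\begin{prop}\label{prop:round}
For $1\le k\le R$, $0<\delta\le1$ and $0\le h\le\delta/2$,
\[
D_k(h)\le3\,\overline D_{k-1}(\delta)+\frac{32\,h}{\sqrt{\rho\,\delta}} .
\]
\end{prop}

Both propositions are proved in Section~\ref{ss:prooflower}.

\subsection{An extremal mechanism based on random boxes}\label{ss:box}

Fix thresholds $\ell\in\Theta$ and $\omega\in(0,1/2]$. An individual draws a set $S\subset\{1,\dots,d\}$ containing each index independently with probability $\omega$, and computes
\[
I=\one_{\{X_j\le\ell_j\text{ for all }j\in S\}} .
\]
The message is $(S,Z)$, where $Z=I$ with probability $e^\alpha/(1+e^\alpha)$ and $Z=1-I$ otherwise. All likelihood ratios lie in $\{e^{-\alpha},1,e^\alpha\}$, so this is an extremal $\alpha$-LDP mechanism. It is the threshold mechanism of \cite[Section 5.2]{AG} applied to a pool of coordinates, as in group testing.

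Given a real number $\nu>0$, called the budget, we apply it to $\lfloor\nu\rfloor$ individuals. Put $\xi=((1+e^\alpha)Z-1)/\lambda$. Let $A_j$ and $B_j$ be the sample means of $\xi\one_{\{j\in S\}}/\omega$ and $\xi\one_{\{j\notin S\}}/(1-\omega)$. We define $\tau_j$ as the projection on $[1,2]$ of
\[
\frac{\ell_jB_j}{\max(A_j,1/4)},
\]
with $\tau_j=1$ if $\nu<1$. Below, $\|\cdot\|_p$ is the $L^p$ norm under the parameter $\theta$.

\begin{lem}\label{lem:box}
Assume that $\ell_j\le\theta_j$ and $\omega\sum_l(\theta_l-\ell_l)_+\le1/2$. Then, for all $p\ge2$,
\[
\|\tau_j-\theta_j\|_p\le\frac{Cp}{\sqrt{\nu\alpha^2\omega}} .
\]
\end{lem}

\begin{proof}
The bound is trivial if $\nu\omega<1$. Assume $\nu\omega\ge1$, so that $\lfloor\nu\rfloor\ge\nu/2$. We have $\E[\xi\mid X,S]=I$ and $|\xi|\le e^\alpha/\lambda\le2/\alpha$. Let $a_l=\min(1,\ell_l/\theta_l)\ge1/2$. By independence of the coordinates,
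\[
\E B_j=\prod_{l\ne j}\big(1-\omega(1-a_l)\big)\ge\frac12,\qquad
\E A_j=a_j\,\E B_j\ge\frac14 .
\]
Since $\ell_j\E B_j=\theta_j\E A_j$, it follows that $|\tau_j-\theta_j|\le8|A_j-\E A_j|+8|B_j-\E B_j|$.

By Bernstein's inequality \cite[Chapter 2]{BLM}, the mean of $m$ independent centred variables, bounded by $b$ and with variances at most $v$, has $L^p$ norm at most $C(\sqrt{pv/m}+pb/m)$. We apply this with $b=4/(\alpha\omega)$ and $v=4/(\alpha^2\omega)$, and use $\nu\omega\ge1$.
\end{proof}

As observed in \cite{AG}, a threshold above the true value produces a bias. Lowering all thresholds by a safety margin would introduce logarithmic factors. We instead use several margins in the same round and combine the results by a variant of Lepski's method \cite{Lep}. This gives the following result, proved in Section~\ref{ss:proofrefine}.

\begin{prop}\label{prop:refine}
Let $\widetilde\theta\in\Theta$, $\sigma\in(0,1]$ and $\nu>0$ be given. There is a one-round protocol, applying box mechanisms to at most $\nu$ individuals, and an estimator $\widehat\theta\in\Theta$ such that, for all $\theta\in\Theta$, $j\le d$ and $p\ge2$,
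\[
\|\widehat\theta_j-\theta_j\|_p\le C_0\,p^2\Lambda_j^3\sqrt{\frac{1+d\sigma}{\nu\alpha^2}},
\qquad
\Lambda_j=\max\Big\{1,\frac{|\widetilde\theta_j-\theta_j|}\sigma,
\frac1{d\sigma}\sum_{l=1}^d|\widetilde\theta_l-\theta_l|\Big\},
\]
where $C_0$ is a universal constant.
\end{prop}

\section{Main results: Efficiency in fixed dimension}\label{s:eff}

We now fix $d$ and an arbitrary $\alpha>0$, and let $n\to\infty$. The problem then reduces to one on the finite set $\{0,\dots,d\}$, where $0$ stands for the interior of the box and $j\ge1$ for its $j$-th upper face.

An $\alpha$-LDP channel $Q$ on this set consists of a probability $Q_0$ on some output space and probabilities $Q_j=L_jQ_0$, with $L_0=1$ and $\max_{0\le j\le d}L_j\le e^\alpha\min_{0\le j\le d}L_j$. Writing $L=(L_1,\dots,L_d)^\top$ and $\one=(1,\dots,1)^\top$, we set
\[
\cI(Q)=\int(L-\one)(L-\one)^\top dQ_0,\qquad
V_d(\alpha)=\inf_Q\frac1d\tr\cI(Q)^{-1},
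\]
where the infimum runs over channels with $\cI(Q)$ invertible.

\begin{thm}\label{thm:const}
Fix $d\ge1$, $\alpha>0$ and $2\le R\le\infty$. Then $n\,\cM_R(n,d,\alpha)\to V_d(\alpha)$ as $n\to\infty$. Moreover,
\begin{equation}\label{eq:V}
V_1(\alpha)=\frac{e^\alpha}{(e^\alpha-1)^2},\qquad
\Big(1-\frac1d\Big)^2V_\infty(\alpha)\le V_d(\alpha)\le V_\infty(\alpha),
\end{equation}
where
\[
V_\infty(\alpha)=
\begin{cases}
\dfrac4{\sinh^2\alpha}&\text{if }\alpha\le\log3,\\[3mm]
\dfrac{(1+\sqrt{1+e^\alpha})^2}{(e^\alpha-1)^2}&\text{if }\alpha\ge\log3 .
\end{cases}
\]
\end{thm}

The convergence is proved in Section~\ref{ss:proof2}, and \eqref{eq:V} in Section~\ref{ss:proofV}.

\begin{rem}
For $d=1$, Proposition 4 of \cite{AG} bounds the information by $\lambda^2/\theta^2$. The variance in their Proposition 5 tends to $e^\alpha\theta^2/\lambda^2$ as the threshold increases to $\theta$. Theorem~\ref{thm:const} closes this gap of $e^\alpha$ in favour of their estimator. The ratio $V_\infty/V_1$ tends to $4$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.
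\end{rem}

\begin{rem}
The quantity $V_d$ is a variance for frequency estimation at a vertex of the simplex, whereas \cite{YB} treats the worst case over the whole simplex. The channel that gives $V_d\le V_\infty$ is a mixture of two product laws, related to the unary encodings of \cite{WBLJ}.
\end{rem}

\begin{rem}
In Theorem~\ref{thm:const} the limit in $n$ is taken first. By Theorem~\ref{thm:rate}, for $\alpha\le1$ and $N\ge d$, two rounds give a risk of order $1/N$ only when $N$ is at least of order $d^3$. We do not determine the exact constant for $R=1$, nor the finite-sample rates for large $\alpha$.
\end{rem}

\appendix

\section{Proof of main results}\label{s:proofs}

\subsection{Proof of Propositions \ref{prop:global} and \ref{prop:round}}\label{ss:prooflower}

We abbreviate $v_{ik}=v_{r_{ik}}$. This function of $y$ depends on $T_k$, takes values in $[1,e^\alpha]$, and satisfies \eqref{eq:energy} for every transcript. Expectation over the transcript under the parameter $y$ is denoted by $\E_y$.

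\begin{proof}[Proof of Proposition \ref{prop:global}]
Let $y_j\ge h$, $y'=y-he_j$ and $\cL_i=v_{iR}(y')/v_{iR}(y)$. By \eqref{eq:product}, $\cL_i$ is the likelihood ratio obtained by changing the law of the $i$-th record only. Hence $\E_y\cL_i=1$. Using $x-1-\log x\le(x-1)^2/x$ and $v_{iR}\ge1$, we obtain
\[
\KL\big(\tP^R_y\,\|\,\tP^R_{y'}\big)=\sum_{i=1}^n\E_y[\cL_i-1-\log\cL_i]
\le\sum_{i=1}^n\E_y\big(v_{iR}(y)-v_{iR}(y')\big)^2 .
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, every $r\in\cC$ satisfies
\[
\sum_{j:\,y_j\ge h}\big(v_r(y)-v_r(y-he_j)\big)^2\le\lambda^2\min(2h,dh^2).
\]
Now \eqref{eq:shift}, Jensen's inequality and Pinsker's inequality $\TV^2\le\KL/2$ give
\[
D_R(h)=\frac{e^h}d\sum_j\E\Big[\one_{\{Y_j\ge h\}}\TV\big(\tP^R_Y,\tP^R_{Y-he_j}\big)\Big]
\le e\sqrt{n\lambda^2\min(h/d,h^2)} .
\]
We conclude with $\lambda\le2\alpha$ and $2e\le6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
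Let $K_y$ be the conditional law of the messages of round $k$ given $T_{k-1}$, under the parameter $y$.

\medskip\noindent\textbf{Step 1: the contribution of one round.}
We claim that, for any three parameters $a,b,y$,
\begin{equation}\label{eq:oneround}
\E_y\TV(K_a,K_b)^2\le4\sum_{i=1}^n\sum_{l\in\{k-1,k\}}\E_y\big(v_{il}(a)-v_{il}(b)\big)^2 .
\end{equation}
By \eqref{eq:product}, $K_y$ is a product $\bigotimes_iK_{i,y}$, and
\[
\cL_{i,a}:=\frac{dK_{i,a}}{dK_{i,y}}
=\frac{v_{ik}(a)}{v_{ik}(y)}\,\frac{v_{i,k-1}(y)}{v_{i,k-1}(a)}\le e^{2\alpha}.
\]
Since $v_{il}\ge1$, the mean value theorem gives
\[
\big|\sqrt{\cL_{i,a}}-\sqrt{\cL_{i,b}}\big|
\le\frac{e^\alpha}2\Big|\log\frac{\cL_{i,a}}{\cL_{i,b}}\Big|
\le\frac{e^\alpha}2\sum_{l\in\{k-1,k\}}|v_{il}(a)-v_{il}(b)| .
\]
The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ dominates $\TV(P,P')^2$ and is subadditive over products. Squaring and integrating the last display therefore proves \eqref{eq:oneround}, because $e^{2\alpha}/2\le4$.

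\medskip\noindent\textbf{Step 2: changing the law of the past.}
Fix $y$, $j$ and $s\in[\delta/2,\delta]$. Put $y'=y+he_j$ and $y''=y+se_j$, and note that $y''$ lies above both $y$ and $y'$. We compare $\tP^k_y$ and $\tP^k_{y'}$ through the laws in which the first $k-1$ rounds are generated under $y''$, and round $k$ by $K_y$ or $K_{y'}$. The triangle inequality gives
\[
\TV(\tP^k_y,\tP^k_{y'})\le\TV(\tP^{k-1}_y,\tP^{k-1}_{y''})
+\TV(\tP^{k-1}_{y'},\tP^{k-1}_{y''})+\E_{y''}\TV(K_y,K_{y'}).
\]
We average over $y=Y$, over $j$, and over $s$ uniform on $[\delta/2,\delta]$. The first term contributes at most $\overline D_{k-1}(\delta)$. By \eqref{eq:shift}, the second contributes at most $e^h\overline D_{k-1}(\delta)\le2\overline D_{k-1}(\delta)$. Applying \eqref{eq:shift} with the shift $s$, the third contributes at most $e\,\Gamma$, where
\[
\Gamma=\frac2{d\delta}\sum_{j=1}^d\int_{\delta/2}^\delta
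\E\Big[\one_{\{Y_j\ge s\}}\,\E_Y\TV\big(K_{Y-se_j},K_{Y-(s-h)e_j}\big)\Big]ds .
\]
In this expression the joint law of $Y$ and the transcript no longer depends on $j$ or $s$.

\medskip\noindent\textbf{Step 3: summing over the coordinates.}
Fix $y$ and $r\in\cC$. For $h\le s\le y_j$, the Cauchy--Schwarz inequality gives
\[
\big(v_r(y-se_j)-v_r(y-(s-h)e_j)\big)^2
\le h\int_{y_j-s}^{y_j-s+h}\big(\partial_jv_r(y^{j\to t})\big)^2dt .
\]
The interval of integration is contained in $[0,y_j]$. Each point belongs to it for a set of values of $s$ of measure at most $h$. Since $\delta/2\ge h$, \eqref{eq:energy} yields
\begin{equation}\label{eq:sumj}
\sum_{j=1}^d\int_{\delta/2}^\delta\one_{\{y_j\ge s\}}
\big(v_r(y-se_j)-v_r(y-(s-h)e_j)\big)^2ds\le2\lambda^2h^2 .
\end{equation}
We apply Jensen's inequality to $\Gamma$, then \eqref{eq:oneround}, and then \eqref{eq:sumj} to each of the $2n$ functions $r_{il}$, for each value of $Y$ and of the transcript. This gives
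\[
\Gamma^2\le\frac2{d\delta}\cdot4\cdot2n\cdot2\lambda^2h^2\le\frac{128\,h^2}{\rho\,\delta}.
\]
As $e\sqrt{128}\le32$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{ss:proof1}

The constants below do not depend on $R$, and $\Psi_R$ decreases to $\Psi_\infty$. It is therefore enough to treat finite $R$.

\medskip\noindent\textbf{Lower bound.}
Take $h=\min\{1,\max(\rho,N^{-1/2})\}/576$. Proposition~\ref{prop:global} gives $D_R(h)\le1/4$, so by Lemma~\ref{lem:assouad},
\begin{equation}\label{eq:lowerinf}
\cM_R\ge c\min\{1,N^{-1}+\rho^2\}.
\end{equation}
This settles the case $\rho>1$. It also settles the case where $\rho\le1$ and $\rho^{2^{-R}}>1/72$, since then $\rho^{2-2^{1-R}}\le72^2\rho^2$.

Assume now that $\rho^{2^{-R}}\le1/72$. With $c_0=1536^{-2}$, set
\[
\delta_k=c_0\,36^{-(R-k)}\rho^{1-2^{-k}},\qquad0\le k\le R .
\]
Then $\delta_0\le1$ and, for $1\le k\le R$,
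\[
\frac{\delta_k}{\delta_{k-1}}=36\,\rho^{2^{-k}}\le\frac12,\qquad
\frac{\delta_k}{\sqrt{\rho\,\delta_{k-1}}}=6\sqrt{c_0}\;6^{-(R-k)} .
\]
We have $\overline D_0=0$, because the seed is independent of the data. Iterating Proposition~\ref{prop:round} gives
\[
\overline D_R(\delta_R)\le192\sqrt{c_0}\sum_{k=1}^R\Big(\frac36\Big)^{R-k}
\le384\sqrt{c_0}=\frac14 .
\]
By Lemma~\ref{lem:assouad}, $\cM_R\ge c_0^2\rho^{2-2^{1-R}}/2000$. Together with \eqref{eq:lowerinf}, this proves the lower bound.

\medskip\noindent\textbf{Upper bound.}
A constant estimator suffices if $\rho>1$, so let $\rho\le1$. Put
\[
p_k=2\cdot3^{R-k},\qquad \nu_k=n\,2^{-(R-k)-1},
\]
and define $\sigma_0=1$ and
\[
\sigma_k=\min\Big\{1,\ 27C_0\,p_k^2\sqrt{\frac{1+d\sigma_{k-1}}{\nu_k\alpha^2}}\Big\}.
\]
Start from $\widehat\theta^0=(1,\dots,1)$. In round $k$, apply Proposition~\ref{prop:refine} to new individuals, with $(\widetilde\theta,\sigma,\nu)=(\widehat\theta^{k-1},\sigma_{k-1},\nu_k)$, and call the result $\widehat\theta^k$. At most $\sum_{k=1}^R\nu_k\le n$ individuals are used.

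We claim that $\max_j\|\widehat\theta^k_j-\theta_j\|_{p_k}\le\sigma_k$. This holds for $k=0$. If it holds for $k-1$, then $\|\Lambda_j\|_{3p_k}\le3$ in round $k$, by Minkowski's inequality and $3p_k=p_{k-1}$. Hence $\|\Lambda_j^3\|_{p_k}\le27$. Applying Proposition~\ref{prop:refine} conditionally on $\widehat\theta^{k-1}$ proves the claim for $k$, since errors never exceed $1$.

It remains to solve the recursion. As $9\sqrt2\le13$, there is a universal $C_1\ge1$ with
\[
\sigma_k\le C_1\,13^{R-k}\big(N^{-1/2}+\sqrt{\rho\,\sigma_{k-1}}\big).
\]
Let $b_k=N^{-1/2}+\rho^{1-2^{-k}}$. Since $\rho\le\rho^{1-2^{-k}}$,
\[
\sqrt{\rho\,b_{k-1}}\le\tfrac12\big(\rho+N^{-1/2}\big)+\rho^{1-2^{-k}}\le2b_k .
\]
With $C_2=(27C_1)^2$, we show by induction that $\sigma_k\le C_2\,169^{R-k}b_k$. This is clear for $k=0$, and the induction step is
\[
\sigma_k\le C_1\,13^{R-k}\big(1+26\sqrt{C_2}\,13^{R-k}\big)b_k
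\le27C_1\sqrt{C_2}\,169^{R-k}b_k=C_2\,169^{R-k}b_k .
\]
Since $p_R=2$, the risk of $\widehat\theta^R$ is at most $\sigma_R^2\le C\Psi_R$.\qed

\subsection{Proof of the convergence in Theorem \ref{thm:const}}\label{ss:proof2}

Section~\ref{ss:proofV} constructs, independently of this proof, a channel $Q_*$ with $\cI(Q_*)$ invertible. We will use that an average of matrices $\cI(Q)$ is again of this form: it suffices to choose the channel at random and to release that choice.

\medskip\noindent\textbf{Lower bound.}
We follow the van Trees method \cite{GL}, giving the details because the model is not regular. Draw $\theta$ from the density $\varpi$ on $\Theta$ proportional to $\prod_j(\theta_j-1)^2(2-\theta_j)^2$. Fix a protocol and an estimator with maximal risk $m$. We may assume $\widehat\theta\in\Theta$.

Let $P_{\theta,j}$ be the law of $X^{j\to\theta_j}$ under $P_\theta$, and set
\[
L^i_j=\frac{\int w_{iR}\,dP_{\theta,j}}{\int w_{iR}\,dP_\theta}.
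\]
By \eqref{eq:product}, we have $\E_\theta L^i_j=1$, and $\E_\theta[L^i_jL^{i'}_l]=1$ for $i\ne i'$. Thus, given $\theta$, the vectors $L^i-\one$ are centred and uncorrelated. By the privacy constraint, each $L^i$ defines an $\alpha$-LDP channel on $\{0,\dots,d\}$, with $Q_0$ the law of the transcript.

Let $\widetilde p_\theta=\prod_i\int w_{iR}\,dP_\theta$ be the density of $T_R$. As in the proof of Lemma~\ref{lem:energy}, it is Lipschitz in $\theta$ for each transcript, and $\theta_j\partial_j\log\widetilde p_\theta=\sum_i(L^i_j-1)$ for almost every $\theta$. Define
\[
W_j=\frac{\partial_j(\theta_j\varpi)}\varpi+\sum_{i=1}^n(L^i_j-1)
=\frac{\partial_j(\theta_j\varpi\widetilde p_\theta)}{\varpi\widetilde p_\theta},
\qquad \varepsilon_j=\frac{\widehat\theta_j}{\theta_j}-1 .
\]
Then $\E[WW^\top]=J+n\,\cI(Q)$ for some channel $Q$, where the finite matrix $J$ depends only on $\varpi$. Choose $n_0>0$ with $J\preceq n_0\,\cI(Q_*)$. We get
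\[
\E[WW^\top]\preceq\Sigma:=(n+n_0)\,\cI(Q')
\]
for a channel $Q'$ with $\cI(Q')$ invertible. Integration by parts gives $\E[\varepsilon W^\top]=\Delta$, the diagonal matrix with entries $1+\E\varepsilon_j\ge1-\sqrt{dm}$. Expanding $\E|\varepsilon-\Delta\Sigma^{-1}W|^2\ge0$ yields $\E|\varepsilon|^2\ge\tr(\Delta\Sigma^{-1}\Delta)$. Hence
\[
m\ge\big(1-\sqrt{dm}\big)_+^2\,\frac{V_d(\alpha)}{n+n_0}.
\]
As $n_0$ does not depend on the protocol, $\liminf n\cM_\infty\ge V_d(\alpha)$.

\medskip\noindent\textbf{Upper bound.}
We use a two-step procedure, as in \cite{Ste,AG}. Fix a channel $Q$ with $\cI=\cI(Q)$ invertible, and put $\eta=n^{-1/8}$. The $O(\cdot)$ terms below may depend on $d,\alpha,Q$, and are uniform in $\theta$.

In the first round, apply Proposition~\ref{prop:refine} with $\sigma=1$, $\nu=\sqrt n$ and privacy level $\min(\alpha,1)$. Here $\Lambda_j=1$, so the resulting estimator $\overline\theta$ has error $O(n^{-1/4})$ in $L^{16}$. The event $\Omega=\{\max_j|\overline\theta_j-\theta_j|\le\eta\}$ therefore has probability $1-O(n^{-2})$. Set $\ell_j=\max(1,\overline\theta_j-\eta)$. On $\Omega$ we have $0\le\theta_j-\ell_j\le2\eta$.

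In the second round, each remaining individual computes the smallest index $\iota$ with $X_\iota>\ell_\iota$, setting $\iota=0$ if there is none, and releases $Z\sim Q_\iota$. We condition on a first round in $\Omega$. The vector $\pi=(P_\theta(\iota=j))_{1\le j\le d}$ lies in $[0,2\eta]^d$, and
\[
\theta_j=\ell_jH_j(\pi),\qquad
H_j(\pi)=\frac{1-\sum_{1\le l<j}\pi_l}{1-\sum_{1\le l\le j}\pi_l}.
\]
The message $Z$ has density $1+\pi^\top(L-\one)$ with respect to $Q_0$. Thus $\zeta=\cI^{-1}(L(Z)-\one)$ has mean $\pi$ and satisfies $\E|\zeta|^2=\tr\cI^{-1}+O(\eta)$.

Let $\widehat\pi$ be the sample mean of $\zeta$, projected on $[0,2\eta]^d$, and set $\widehat\theta_j=\ell_jH_j(\widehat\pi)$. For large $n$, we have $H_j\ge1$ on this cube, and the Jacobian of $H$ is $\Id+O(\eta)$ there. The conditional risk is therefore at most
\[
\frac{\tr\cI^{-1}+O(\eta)}{d\,(n-\sqrt n)} .
\]
Outside $\Omega$ the loss is bounded, and contributes $O(n^{-2})$. Taking the infimum over $Q$ gives $\limsup n\cM_2\le V_d(\alpha)$. Since $\cM_\infty\le\cM_R\le\cM_2$, the proof is complete.\qed

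\section{Proofs of technical results}\label{s:tech}

\subsection{Proof of Proposition \ref{prop:refine}}\label{ss:proofrefine}

Let $s=\sqrt{(1+d\sigma)/(\nu\alpha^2)}$, and let $M\ge0$ be the smallest integer with $2^M\sigma\ge1$. For $m=0,\dots,M$, run the mechanism of Section~\ref{ss:box} on a separate group with budget $\nu2^{-m-1}$ and
\[
\ell_l=\max(1,\widetilde\theta_l-2^m\sigma),\qquad
\omega=\frac1{4(1+d\,2^m\sigma)} .
\]
Fix $j$, and let $\tau^m$ be the estimate of $\theta_j$ from group $m$. Set $U_M=\tau^M$. For $m=M-1,\dots,0$, let $U_m$ be the projection of $\tau^m$ on
\[
[\,U_{m+1}-8^ms,\ U_{m+1}+8^ms\,].
\]
The estimator is $\widehat\theta_j=U_0$. It belongs to $[1,2]$, since $U_m$ lies between $\tau^m$ and $U_{m+1}$.

Let $m_*\ge0$ be the smallest integer with $2^{m_*}\ge\Lambda_j$. As $1\le\Lambda_j\le1/\sigma$, we have $m_*\le M$ and $2^{m_*}\le2\Lambda_j$. For $m\ge m_*$, the thresholds satisfy $\ell_j\le\theta_j$ and $\sum_l(\theta_l-\ell_l)_+\le2d\,2^m\sigma$. Lemma~\ref{lem:box} applies and gives
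\begin{equation}\label{eq:levels}
\|\tau^m-\theta_j\|_p\le Cp\,2^ms,\qquad m_*\le m\le M,\quad p\ge2 .
\end{equation}
Next, for $m<M$,
\begin{equation}\label{eq:proj}
|U_m-\theta_j|\le\max\big\{|\tau^m-\theta_j|,\ |U_{m+1}-\theta_j|-8^ms\big\}.
\end{equation}
This is clear if $U_m=\tau^m$. If $U_m=U_{m+1}+8^ms<\tau^m$, then $U_m-\theta_j\le\tau^m-\theta_j$ and $\theta_j-U_m=\theta_j-U_{m+1}-8^ms$. The remaining case is symmetric.

Iterating \eqref{eq:proj}, and using $(x-b)_+\le x^2/b$ for $x\ge0$ and $b>0$, we obtain
\[
|U_{m_*}-\theta_j|\le|\tau^{m_*}-\theta_j|+\sum_{m>m_*}\big(|\tau^m-\theta_j|-8^{m-1}s\big)_+
\le|\tau^{m_*}-\theta_j|+\sum_{m>m_*}\frac{(\tau^m-\theta_j)^2}{8^{m-1}s}.
\]
By \eqref{eq:levels} with the exponents $p$ and $2p$, the $L^p$ norm of the right-hand side is at most $Cp\,2^{m_*}s+Cp^2s\sum_m2^{-m}$. Finally, $|U_0-U_{m_*}|\le\sum_{m<m_*}8^ms\le8^{m_*}s$. Therefore
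\[
\|U_0-\theta_j\|_p\le Cp^2\,8^{m_*}s\le8Cp^2\Lambda_j^3\,s ,
\]
which is the stated bound.\qed

\subsection{Proof of \eqref{eq:V}}\label{ss:proofV}

Write $\beta=e^\alpha$. For $d=1$, the variable $L_1$ has mean $1$ and lies in $[1/\beta,\beta]$. Its variance is thus at most $(\beta-1)(1-1/\beta)=\lambda^2/\beta$, with equality for binary randomized response. This gives $V_1$.

For general $d$, put $\kappa=1/V_\infty(\alpha)$ and $t=1/(1+\sqrt{1+\beta})$, so that $\beta t^2+2t=1$. Then
\[
\sqrt\kappa=\frac{\lambda(\beta+1)}{4\beta}\quad\text{if }\beta\le3,\qquad
\sqrt\kappa=\lambda t\quad\text{if }\beta\ge3 .
\]
We normalize channels as in the factorization lemma of \cite{AG}. Set $r_j=L_j/\min_{0\le l\le d}L_l$ and $\mu=Q_0/r_0$. A channel is then the same as a measure $\mu$ together with functions $r_0,\dots,r_d$ valued in $[1,\beta]$, each with $\mu$-integral $1$, and
\[
\cI(Q)_{jl}=\int\frac{(r_j-r_0)(r_l-r_0)}{r_0}\,d\mu .
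\]

\medskip\noindent\textbf{Upper bound on $V_d$.}
Take $\mu=a_+\mu_++a_-\mu_-$ on $\{1,\beta\}^{d+1}$, where $\mu_+$ and $\mu_-$ are the following product probabilities. Under $\mu_+$, $r_0=1$ and each other coordinate equals $\beta$ with probability $t_+$. Under $\mu_-$, $r_0=\beta$ and each other coordinate equals $1$ with probability $t_-$. The normalization conditions are $a_++\beta a_-=1$ and $a_+t_+=a_-t_-$. A second-moment matrix dominates the covariance matrix, so
\[
\cI(Q)\succeq\lambda^2\Big(a_+t_+(1-t_+)+\frac{a_-t_-(1-t_-)}\beta\Big)\Id .
\]
We choose
\[
(a_+,a_-,t_+,t_-)=
\begin{cases}
\big(\frac12,\ \frac1{2\beta},\ \frac{\beta+1}{4\beta},\ \frac{\beta+1}4\big)&\text{if }\beta\le3,\\[1mm]
\big(\frac1{1+\beta t},\ \frac t{1+\beta t},\ t,\ 1\big)&\text{if }\beta\ge3 .
\end{cases}
\]
Both choices satisfy the normalization and give $\cI(Q)\succeq\kappa\,\Id$; in the second case we use $1-t=t(1+\beta t)$. This defines the channel $Q_*$ and proves $V_d\le1/\kappa$.

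\medskip\noindent\textbf{Lower bound on $V_d$.}
Let $b=\lambda-2\sqrt\kappa$. We first show that
\begin{equation}\label{eq:dual}
\frac{(\beta-x)(x-1)}z\le\kappa z+b(x-z)\qquad\text{for all }x,z\in[1,\beta].
\end{equation}
The left-hand side is convex in $z$ and the right-hand side is affine, so it suffices to consider $z=1$ and $z=\beta$. For $z=1$, with $u=x-1$, the inequality reads $u(2\sqrt\kappa-u)\le\kappa$, which holds. For $z=\beta$, with $u=\beta-x\in[0,\lambda]$, it reads
\[
u(\lambda+b\beta-u)\le\kappa\beta^2 .
\]
If $\beta\le3$, then $\lambda+b\beta=\lambda(\beta+1)/2=2\beta\sqrt\kappa$, and this holds for all $u$. If $\beta\ge3$, then $b\beta=\lambda(\beta t)^2\ge\lambda$, because $\beta t=\sqrt{1+\beta}-1\ge1$. The left-hand side is then increasing on $[0,\lambda]$, and equals $\lambda^2\beta^2t^2=\kappa\beta^2$ at $u=\lambda$. This proves \eqref{eq:dual}.

Now take any channel with $\cI=\cI(Q)$ invertible. Let $\bar r=d^{-1}\sum_{j=1}^dr_j$, and let $\epsilon_1,\dots,\epsilon_{d-1}$ be an orthonormal basis of $\one^\perp$. Numbers in $[1,\beta]$ with mean $\bar r$ have variance at most $(\beta-\bar r)(\bar r-1)$. Using \eqref{eq:dual} and $\int r_0\,d\mu=\int\bar r\,d\mu=1$, we get
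\[
\sum_{k=1}^{d-1}\epsilon_k^\top\cI\epsilon_k
=\int\sum_{j=1}^d\frac{(r_j-\bar r)^2}{r_0}\,d\mu
\le d\int\frac{(\beta-\bar r)(\bar r-1)}{r_0}\,d\mu\le d\kappa .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\tr\cI^{-1}\ge\sum_{k=1}^{d-1}\frac1{\epsilon_k^\top\cI\epsilon_k}\ge\frac{(d-1)^2}{d\kappa}.
\]
Dividing by $d$ completes the proof.\qed

\end{document}
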